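# Mean Estimation from Single-bit Measurements in Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a stationary Gaussian sequence is to be estimated from one comparison of each sample with a preassigned threshold. For independent samples, the local asymptotic minimax bound and the efficiency of maximum likelihood are known. We prove both results for every noise whose spectral density is Hölder continuous and not identically zero, assuming only that the empirical distribution of the thresholds converges. The spectrum may vanish at points or on whole bands. For fractional long-memory noise, we show that the bits carry asymptotically all the information in the unquantized samples.

## I. DISTRIBUTED ESTIMATION IN COLORED NOISE

Encoder $i$ observes $X_i=\theta+Z_i$ and reports
$$M_i=\operatorname{sgn}(t_i-X_i),\qquad i=1,\dots,n.$$
The thresholds are fixed in advance and may depend on $n$. Their empirical distribution $\lambda_n$ is assumed to converge weakly to a probability measure $\lambda$. The noise is a centered stationary Gaussian sequence with known covariance
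$$\rho_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}f(\omega)\,d\omega,\qquad \sigma^2=\rho_0 .$$
We write $I_n(\theta)=nK_n(\theta)$ for the Fisher information of $M^n$, and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

For white noise, [1, Thms. 2 and 5] show that $1/I_n(\theta)$ is the local asymptotic minimax bound and the asymptotic variance of the maximum likelihood (ML) estimator. We remove the independence assumption from both theorems and replace it by the following.

**Assumption H:** $f$ is Hölder continuous on the circle, with exponent $\alpha\in(0,1]$, and $f\not\equiv0$.

This covers all stationary ARMA noise, including noise with spectral nulls. It also covers bandlimited noise with a Hölder roll-off, which is perfectly predictable from its past and is not strongly mixing. Section III treats fractional long memory.

Kipnis and Duchi [2] extend the white-noise theory to symmetric log-concave noise and to unions of intervals. Later work treats unknown variance [3] and nonparametric classes [4], [5]. All of these papers assume independent samples. For dependent noise, Poirier and Ruud [6] and Dabeer and Masry [7] prove asymptotic normality of particular estimators under mixing conditions, without identifying the best possible variance. Efficiency theory exists for hidden Markov models with finite or compact state space [8], [9]. We know of no earlier efficiency theorem for the present class of noise. Example 2 shows that ignoring the dependence can cost an arbitrarily large factor.

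The difficulty is that the likelihood is an $n$-dimensional orthant probability, whose covariance matrix may have exponentially small eigenvalues. We express the information as the least energy of a vector field, and glue optimal fields of adjacent blocks.

The energy formula is a polyhedral version of those of Helffer and Sjöstrand [10] and Ball, Barthe and Naor [11]. Subadditive energies come from stochastic homogenization; see in particular Armstrong and Wu [12]. Representing a score as a conditional Gaussian divergence follows Gobet [13]. The new step is a gluing argument that needs no lower bound on the spectrum.

## II. ESTIMATION FROM THRESHOLD DETECTION

Assumption H holds throughout this section.

### A. Lower Bound from Local Asymptotic Normality

**Theorem 1:** Assume H and $\lambda_n\to\lambda$. For every $\theta$ we have $\liminf K_n(\theta)>0$ and $K_n(\theta)\le C$, where $C$ depends only on $f$. The law of $M^n$ is locally asymptotically normal (LAN) at rate $I_n(\theta)^{-1/2}$, and every estimator satisfies
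$$\liminf_{r\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le r/\sqrt n} nK_n(\theta)\,\mathbb E_{\theta'}(\widehat\theta_n-\theta')^2\ge1 .$$

We use a slightly larger model. For $\tau\in\mathbb R^n$ and $h\in[-1,1]^n$, let $P_s$ be the law of the bits $\operatorname{sgn}(\tau_i-sh_i-Z_i)$. For an interval of indices $\Lambda$, put
$$S_\Lambda(s)=\partial_s\log P_s(M_\Lambda),\qquad H_\Lambda=-\partial_sS_\Lambda,\qquad I_\Lambda=\mathbb E_sS_\Lambda^2=\mathbb E_sH_\Lambda .$$
We omit the subscript when $\Lambda=[1,n]$. For $\Lambda'\subset\Lambda$ we have $\mathbb E_s[S_\Lambda\mid M_{\Lambda'}]=S_{\Lambda'}$.

**Proposition 2:** Let $\tau$ and $h$ depend arbitrarily on $n$, and put $K_n=I(0)/n$. Then $K_n\le C$ and, for bounded $u_n$,
$$\log\frac{P_{u_n/\sqrt n}(M^n)}{P_0(M^n)}=u_n\frac{S(0)}{\sqrt n}-\frac{u_n^2K_n}2+o_{P_0}(1).$$
Along any subsequence with $K_n\to K$, we have $S(0)/\sqrt n\xrightarrow{D}\mathcal N(0,K)$.

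*Proof of Theorem 1:* Let $p=\max f/\sigma^2$, so that the noise covariance satisfies $\Sigma\preceq p\sigma^2\mathrm{Id}$. Under this condition, [14, Thm. 1] gives, for nonnegative $g_i$,
$$\mathbb E\prod_i g_i(Z_i)\le\prod_i\big(\mathbb E\,g_i(Z_i)^p\big)^{1/p}.\tag{1}$$
Let $Q=\sum_i\mathbf 1\{X_i>t_i\}$. By (1) and Hoeffding's lemma,
$$\mathbb E\,e^{x(Q-\mathbb EQ)}\le e^{pnx^2/8}.\tag{2}$$
Thus $\operatorname{Var}Q\le pn/4$, and the Cramér–Rao inequality yields
$$K_n(\theta)\ge\frac4p\Big(\int\phi_\sigma(t-\theta)\,\lambda_n(dt)\Big)^2.\tag{3}$$
The right side has a positive limit. Proposition 2 with $\tau_i=t_i-\theta$ and $h_i=1$ now gives LAN. In a LAN family, the local minimax risk is asymptotically at least that of the limiting Gaussian shift [15, Thm. 3.11.5]. This is the stated bound. $\square$

Proposition 2 rests on three lemmas. Their constants depend only on $f$ and, where it appears, on $\varepsilon>0$. Since $\tau$ is arbitrary, they hold at every $s$.

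**Lemma 3:** $H_\Lambda\ge0$ and $\|S_\Lambda\|_4^2+\|H_\Lambda\|_4\le C_\varepsilon|\Lambda|^{1+\varepsilon}$.

**Lemma 4:** Let $F$ and $F'$ be functions of the bits in two subintervals of $\Lambda$ at distance $g\ge1$. Then
$$|\operatorname{Cov}(F,F')|\le C_\varepsilon|\Lambda|^\varepsilon g^{-\alpha}\|F\|_4\|F'\|_4 .$$

**Lemma 5:** There is $c\in(0,1/2)$ such that, whenever $\Lambda$ is split into adjacent intervals $\Lambda_1,\Lambda_2$,
$$|I_\Lambda-I_{\Lambda_1}-I_{\Lambda_2}|+\|S_\Lambda-S_{\Lambda_1}-S_{\Lambda_2}\|_2^2\le C|\Lambda|^{1-c}.$$

*Proof of Proposition 2:* Partition $[1,n]$ into $r$ intervals of length at most $L$, and merge neighbors in successive rounds. Round $j$ has at most $2^{1-j}r$ merges, each producing an interval of length at most $2^jL$. Summing the errors in Lemma 5 gives
$$\Big|I-\sum_{k\le r}I_{\Lambda_k}\Big|\le CrL^{1-c}.\tag{4}$$
With $L=1$, this shows $I\le Cn$. Lemma 3 also gives $|\partial_sI_\Lambda|=|\mathbb E(S_\Lambda^3-2S_\Lambda H_\Lambda)|\le C|\Lambda|^2$. Hence
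$$|I(s)-I(0)|\le Cn(L^{-c}+L|s|),\qquad 1\le L\le n.\tag{5}$$

Now take $m=\lceil n^{c/4}\rceil$ blocks whose lengths differ by at most one, and index their quantities by $k$. Fix $\varepsilon$ sufficiently small in terms of $c$ and $\alpha$. Applying Lemma 5 $m-1$ times,
$$\Big\|S(s)-\sum_kS_k(s)\Big\|_{L^2(P_s)}\le Cmn^{(1-c)/2}=o(\sqrt n).\tag{6}$$
Let $T=n^{-1/2}\sum_kS_k(0)$ and $s=u/\sqrt n$. We claim that, uniformly for bounded $u$,
$$S(s)/\sqrt n-T+uK_n\to0\quad\text{in }P_s\text{-probability}.\tag{7}$$

Consider the marginal laws of block $k$, and put $\kappa=n^\varepsilon m^{-1/2}$. Integrating $\partial_sP_s^{1/4}=S_kP_s^{1/4}/4$ and $\partial_sP_s=S_kP_s$, and using Lemma 3, we obtain
$$\|P_s^{1/4}-P_0^{1/4}\|_{\ell^4}\le C\kappa,\qquad \|P_s-P_{vs}\|_{\ell^1}\le C\kappa\quad(0\le v\le1).$$
Let $G_k=\{P_0(M_{\Lambda_k})\ge P_s(M_{\Lambda_k})/2\}$. The first bound gives $P_s(G_k^c)\le C\kappa^4$. So all the $G_k$ occur with probability tending to one.

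Since $H_k\ge0$, the likelihood is log-concave, and $P_{vs}\ge P_s/2$ on $G_k$. Therefore
$$Y_k=\mathbf 1_{G_k}\int_0^1H_k(vs)\,dv\quad\text{satisfies}\quad\|Y_k\|_{L^4(P_s)}\le Cn^{1+\varepsilon}/m .$$
The ratio $\varrho=\mathbf 1_{G_k}P_s/P_{vs}$ lies in $[0,2]$, so $\mathbb E_{vs}(\varrho-1)^2\le\mathbb E_{vs}|\varrho-1|\le C\kappa$. By Cauchy–Schwarz, (4) and (5),
$$\mathbb E_s\sum_kY_k=\int_0^1\sum_kI_k(vs)\,dv+O(\kappa^{1/2}n^{1+\varepsilon})=nK_n+o(n).$$
Applying Lemma 4 to the pairs of nonadjacent blocks,
$$\operatorname{Var}_s\sum_kY_k\le C\frac{n^{2+2\varepsilon}}{m^2}\big(m+m^2n^\varepsilon(n/m)^{-\alpha}\big)=o(n^2).$$
On $\bigcap_kG_k$ we have $\sum_k(S_k(0)-S_k(s))=s\sum_kY_k$. Together with (6), this proves (7).

Set $q_u=e^{-uT+u^2K_n/2}P_{u/\sqrt n}(M^n)$. Then $\partial_uq_u/q_u$ is the left side of (7). On $\{|T|\le A\}$ that quantity is bounded in $L^2(P_s)$, so it tends to zero there in $L^1(P_s)$. Integrating in $u$ gives, uniformly for bounded $u$,
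$$\sum_{M^n:\,|T|\le A}\big|P_{u/\sqrt n}(M^n)-e^{uT-u^2K_n/2}P_0(M^n)\big|\to0.\tag{8}$$
By (7), $T$ is tight under each $P_{u/\sqrt n}$, and $T-S(0)/\sqrt n\to0$ under $P_0$. Thus (8) proves the expansion.

Finally, suppose that $K_n\to K$ and $T\xrightarrow{D}T_\infty$ under $P_0$ along a subsequence. Letting $n\to\infty$ and then $A\to\infty$ in (8) gives $\mathbb Ee^{uT_\infty}=e^{u^2K/2}$ for all $u$. Hence $T_\infty\sim\mathcal N(0,K)$. $\square$

### B. Information as the Energy of a Vector Field

In this subsection and the next, $s=0$ and $n=|\Lambda|$. The covariance $\Sigma$ of $Z_\Lambda$ is nonsingular, and $\|\Sigma\|\le\max f$. Write $Z_\Lambda=aW$, where $a=\Sigma^{1/2}$ and $W$ is standard normal.

*Wall* $i$ is the hyperplane $\{w:(aw)_i=\tau_i\}$. The walls cut $\mathbb R^n$ into *cells*, one for each bit pattern. For a field $\psi:\mathbb R^n\to\mathbb R^n$, put
$$|\psi|_*^2=|\psi|^2+\|\nabla\psi\|_{\rm HS}^2,\qquad \delta\psi=w\cdot\psi-\operatorname{div}\psi .$$
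A field is *admissible* if it belongs to the Gaussian Sobolev space $H^1$ of each cell, and its traces satisfy $(a\psi)_i=h_i$ on wall $i$, for every $i$. It is *tangent* if the same holds with $0$ in place of $h_i$. Such fields may jump between cells, and their gradients are taken inside the cells.

**Lemma 6:** For any nonsingular $\Sigma$,
$$H_\Lambda=\min_{\psi\text{ admissible}}\mathbb E\big[|\psi|_*^2\mid M_\Lambda\big].$$
Consequently, $I_\Lambda$ is the minimum of $\mathbb E|\psi|_*^2$ over admissible fields.

*Proof:* Let $\ell=a^{-1}h$. The likelihood ratio of the unquantized data is $e^{s\ell\cdot W-s^2|\ell|^2/2}$, so
$$S_\Lambda=\mathbb E[\ell\cdot W\mid M_\Lambda],\qquad H_\Lambda=|\ell|^2-\operatorname{Var}(\ell\cdot W\mid M_\Lambda).$$
Condition on a cell $\mathcal C$, and let $F=\ell\cdot W-\mathbb E_{\mathcal C}\,\ell\cdot W$. Admissible fields have the form $\ell-v$ with $v$ tangent. It therefore suffices to prove
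$$\mathbb E_{\mathcal C}F^2=\max_{v\text{ tangent}}\mathbb E_{\mathcal C}\big(2\ell\cdot v-|v|_*^2\big).\tag{9}$$

Let $v$ be smooth, compactly supported and tangent. The walls are flat, so $(\nabla v)v$ is also tangent. Integration by parts and the identity
$$v\cdot\nabla\delta v=|v|^2+\operatorname{tr}[(\nabla v)^2]+\delta((\nabla v)v)$$
give $\mathbb E_{\mathcal C}(\delta v)^2\le\mathbb E_{\mathcal C}|v|_*^2$. Also $\mathbb E_{\mathcal C}F\delta v=\mathbb E_{\mathcal C}\,\ell\cdot v$. Expanding $\mathbb E_{\mathcal C}(F-\delta v)^2\ge0$ proves "$\ge$" in (9) for these fields.

They are dense among tangent fields. Indeed, in the coordinates $z=aw$ the cell is an orthant, and each component of $av$ has zero trace on one face. Cut it off at infinity, extend it by zero across that face and by reflection across the others, then translate and mollify.

For equality, take a smooth convex $U\ge0$ vanishing exactly on $\overline{\mathcal C}$. Let $V_j=|w|^2/2+jU$, let $\nu_j\propto e^{-V_j}$ be a probability measure, and put $\mathcal L_j=-\Delta+\nabla V_j\cdot\nabla$. The set $\mathcal L_jC_c^\infty$ is dense among the mean-zero functions in $L^2(\nu_j)$, and Bochner's identity gives $\int|\nabla u|_*^2d\nu_j\le\int(\mathcal L_ju)^2d\nu_j$; see [16].

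Choose $u_j$ so that $\mathcal L_ju_j$ is within $1/j$ of $F-\int Fd\nu_j$ in $L^2(\nu_j)$. The measures $\nu_j$ converge to the conditional law on $\mathcal C$, in total variation and in all moments. A subsequence of $\nabla u_j$ thus converges weakly in $H^1(\mathcal C)$ to a field $v$ with $\mathbb E_{\mathcal C}|v|_*^2\le\mathbb E_{\mathcal C}F^2$.

For smooth $g$ with bounded gradient, passing to the limit gives
$$\mathbb E_{\mathcal C}\,v\cdot\nabla g=\mathbb E_{\mathcal C}Fg,$$
because the contribution from outside $\mathcal C$ vanishes by Cauchy–Schwarz. Taking $g$ supported inside $\mathcal C$ shows that $\delta v=F$. General $g$ then show that $v$ is tangent. Taking $g=F$ gives $\mathbb E_{\mathcal C}\,\ell\cdot v=\mathbb E_{\mathcal C}F^2$, so $v$ attains (9). $\square$

The next lemma produces fields with prescribed values on the walls. It inverts $\Sigma$ only on the sparse set of samples that lie close to their thresholds.

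**Lemma 7:** For each $q\ge1$ there are a smooth matrix function $\mathcal E(w)$, bounded together with its gradient, and a $C_q$-Lipschitz function $\mu(w)\in(0,1]$ such that

1. $(a\mathcal Ey)_i=y_i$ on wall $i$, for every $y\in\mathbb R^n$;
2. $|\mathcal Ey|\le C_q\mu^{-1}|y|$ and $|\mathcal Ey|_*\le C_q\mu^{-2}|y|_*$, for every field $y$;
3. $\mathbb E\mu^{-q}\le C_qn$.

The constant $C_q$ depends only on $q$ and $f$.

*Proof:* We begin with a deterministic bound, using the classical construction of bandlimited interpolating functions. We claim that there are an integer $D$ and a constant $C_1$, depending only on $f$, with the following property. If $k\ge1$ and each point of $J\subset\Lambda$ has at most $k$ other points of $J$ within distance $Dk$, then
$$\Sigma_{JJ}\succeq e^{-C_1k}\,\mathrm{Id}.\tag{10}$$

Choose an arc $\mathcal A=[\omega_0-\omega_1,\omega_0+\omega_1]$, with $0<\omega_1<\pi$, on which $f\ge f_0>0$. With $\operatorname{sinc}x=\sin x/x$, define for $j\in J$
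$$u_j(x)=e^{\mathrm i\omega_0(x-j)}\operatorname{sinc}^{4k}\!\Big(\frac{\omega_1(x-j)}{4k}\Big)\prod_{l\in J,\ 0<|l-j|\le Dk}\frac{x-l}{j-l}.$$
By the Paley–Wiener theorem, the sequence $(u_j(x))_{x\in\mathbb Z}$ has its spectrum in $\mathcal A$.

At distance $r=|x-j|$, the product has modulus at most $\binom{r+k}{k}^2$. Hence $|u_j(x)|\le4^{(D+1)k}$ for $r\le Dk$, and
$$|u_j(x)|\le(c_0k/r)^{2k}\quad\text{for }r>Dk,\qquad c_0=32e/\omega_1^2.$$
The latter bounds sum to at most $2Dk(c_0/D)^{2k}$. For large $D$, this is at most $1/2$ for all $k\ge1$. By Young's inequality, the map $c\mapsto\sum_jc_ju_j$ has norm at most $e^{Ck}$ from $\ell^2(J)$ to $\ell^2(\mathbb Z)$. Its restriction to $J$ is within $1/2$ of the identity.

Every $y\in\mathbb R^J$ therefore extends to a sequence $\tilde y$ with spectrum in $\mathcal A$ and $|\tilde y|\le2e^{Ck}|y|$. By Parseval's identity,
$$|y|^2=\langle y,\tilde y\rangle\le(y^{\mathsf T}\Sigma_{JJ}y/f_0)^{1/2}|\tilde y|.$$
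This proves (10).

Now let $J=\{i:|Z_i-\tau_i|<\eta\}$, and let $k(J)$ be the least $k\ge1$ for which the hypothesis of (10) holds. By (1) and a union bound,
$$\mathbb P(k(J)>k)\le n\,4^{Dk}(C\eta)^{k/p}.$$
Choosing $\eta=\eta(q)$ small gives $\mathbb Ee^{qC_1k(J)}\le C_qn$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\chi_0(0)=1$. Put
$$\chi=\operatorname{diag}\big(\chi_0((Z_i-\tau_i)/\eta)\big),\qquad N=\mathrm{Id}+\chi(\Sigma-\mathrm{Id})\chi,$$
$$\mathcal E=a\chi N^{-1},\qquad\mu=\min\{1,\lambda_{\min}(N)\}.$$
Since $y^{\mathsf T}Ny=|y|^2-|\chi y|^2+(\chi y)^{\mathsf T}\Sigma(\chi y)$, (10) gives $\mu\ge e^{-C_1k(J)}$. This proves item 3. The matrix $N$ is $C_q$-Lipschitz in operator norm, so $\mu$ is $C_q$-Lipschitz.

Item 1 follows from $\chi a\mathcal E=\mathrm{Id}-(\mathrm{Id}-\chi^2)N^{-1}$, because $\chi_{ii}=1$ on wall $i$.

The first bound in item 2 is immediate. For the second, fix $y$ and let $x=N^{-1}y$. With $\chi_l'=\partial_{z_l}\chi_{ll}$,
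$$\partial_{z_l}(\mathcal Ey)=\chi_l'\Big[x_l\,ae_l-\big((\Sigma-\mathrm{Id})\chi x\big)_l\,\mathcal Ee_l-x_l\,\mathcal E\chi(\Sigma-\mathrm{Id})e_l\Big].$$
The squared norms sum over $l$ to at most $C_q\mu^{-4}|y|^2$. The chain rule and the product rule finish the proof. $\square$

### C. Moments, Decorrelation and Additivity

Let $\mathcal D$ be the Hilbert space of fields that are in Gaussian $H^1$ on all of $\mathbb R^n$, with squared norm $\mathbb E|\psi|_*^2$. We use two standard facts [17, Sec. 1.3 and Prop. 1.5.4]:
$$\mathbb E\,\delta\psi\,\delta\psi'=\mathbb E\big[\psi\cdot\psi'+\operatorname{tr}(\nabla\psi\nabla\psi')\big],\qquad\|\delta\psi\|_r\le C_r\big\||\psi|_*\big\|_r\quad(1<r<\infty).\tag{11}$$
The second is Meyer's inequality, and its constant does not depend on the dimension.

Suppose that $F$ depends only on the bits in $\Lambda'$, and that $\psi\in\mathcal D$ satisfies $(a\psi)_i=0$ on wall $i$ for all $i\in\Lambda'$. The divergence theorem then gives
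$$\mathbb E\,F\delta\psi=0.\tag{12}$$

*Proof of Lemma 3:* The field $b=\mathcal Eh$ is admissible, and $\||b|_*\|_8\le C_qn^{1/2+2/q}$ for $q\ge16$. Lemma 6 gives $0\le H_\Lambda\le\mathbb E[|b|_*^2\mid M_\Lambda]$. Applying (12) to $b-\ell$ gives $S_\Lambda=\mathbb E[\delta b\mid M_\Lambda]$. Use Jensen's inequality and (11), with $q$ large. $\square$

*Proof of Lemma 4:* Let $\Pi,\Pi'$ be the coordinate projections onto the two subintervals. Consider the functional $y\mapsto\mathbb E\,F\delta(\mathcal E\Pi y)$ on $\mathcal D$. By (11) with $r=4/3$ and Hölder's inequality, its norm is at most
$$C_q\|F\|_4\|\mu^{-2}\|_4\le C_\varepsilon n^\varepsilon\|F\|_4$$
for large $q$. Let $u\in\mathcal D$ represent it. Then $u=\Pi u$. Applying (12) to $\psi-\mathcal E\Pi a\psi$ shows that
$$\mathbb E\,F\delta\psi=\langle au,\psi\rangle_{\mathcal D}\qquad(\psi\in\mathcal D).$$

The Hermite expansion of $F$ provides a gradient field $v\in\mathcal D$ with $\delta v=F-\mathbb EF$. Since $\nabla v$ is symmetric, (11) gives $\mathbb E\,F\delta\psi=\langle v,\psi\rangle_{\mathcal D}$. Hence $v=au$. Defining $u'$ from $F'$ in the same way,
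$$\operatorname{Cov}(F,F')=\langle au,au'\rangle_{\mathcal D}=\langle u,\Pi\Sigma\Pi'u'\rangle_{\mathcal D}.$$
Subtracting from $f$ a trigonometric polynomial of degree less than $g$ does not change $\Pi\Sigma\Pi'$. By Jackson's approximation theorem, $\|\Pi\Sigma\Pi'\|\le Cg^{-\alpha}$. $\square$

*Proof of Lemma 5:* Use subscripts $k=1,2$ for the two blocks. Fix $\varepsilon$ sufficiently small in terms of $\alpha$, and take $q=25/\varepsilon$ in Lemma 7. We first prove
$$I_\Lambda\le I_1+I_2+Cn^{1-c_1},\qquad c_1=\alpha/48.\tag{13}$$

*1) Truncating the optimal fields:* Write the minimizer for block $k$ as $b_k+v_k$, where $b_k$ is the field from the proof of Lemma 3 and $v_k$ is tangent. Both $\||b_k|_*\|_4$ and $\||v_k|_*\|_2$ are at most $Cn$.

Project $v_k$ radially onto the ball of radius $n^5$. This preserves tangency and does not increase $|v_k|_*$. It changes $v_k$ only on an event of probability at most $Cn^{-8}$, where the energy density increases by at most $4|b_k|_*|v_k|_*$. By Hölder's inequality, we obtain admissible fields $\psi_k$ with
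$$\mathbb E|\psi_k|_*^2\le I_k+C,\qquad\|\psi_k\|_4\le Cn^5 .$$
Regard $\psi=(\psi_1,\psi_2)$ as a function of $W$. The map $W\mapsto a_k^{-1}Z_{\Lambda_k}$ has orthonormal rows, so $|\psi|_*^2=|\psi_1|_*^2+|\psi_2|_*^2$.

*2) Tapering at the cut:* Number the sites so that $\Lambda_1$ ends at $0$. Define diagonal operators by
$$\gamma_1(i)=\min\{1,(-i)_+/\sqrt n\},\qquad\gamma_2(i)=\min\{1,i_+/\sqrt n\},\qquad\gamma=\gamma_1+\gamma_2 .$$
Let $R$ be convolution on $\ell^2(\mathbb Z)$ with symbol $\sqrt f$, which is Hölder with exponent $\alpha/2$. Approximate this symbol by a trigonometric polynomial of degree $j=\lceil n^{1/6}\rceil$. This gives
$$\|R\gamma_k-\gamma_kR\|\le C\big(j^{-\alpha/2}+j^2/\sqrt n\big)\le Cn^{-\alpha/12}.$$
Since $\gamma_1^2+\gamma_2^2\le1$, it follows that $\sum_k|R\gamma_ky|^2\le|Ry|^2+\beta|y|^2$ with $\beta=Cn^{-\alpha/12}$. Thus the matrix $B=\operatorname{diag}(\gamma_1a_1,\gamma_2a_2)$ satisfies $BB^{\mathsf T}\preceq\Sigma+\beta\,\mathrm{Id}$. Put
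$$O_1=a(\Sigma+\beta\,\mathrm{Id})^{-1}B,\qquad O_2=\beta(\Sigma+\beta\,\mathrm{Id})^{-1}B .$$
Then $aO_1+O_2=B$, $\|O_1\|\le1$ and $\|O_2\|\le\sqrt\beta$.

*3) Gluing:* Define
$$\psi'=O_1\psi+\mathcal E\big(O_2\psi+(\mathrm{Id}-\gamma)h\big).$$
On wall $i$ we have $(a\psi')_i=(B\psi)_i+(1-\gamma(i))h_i=h_i$, so $\psi'$ is admissible. Where $\mu>n^{-\varepsilon}$,
$$|\psi'|_*\le\big(1+Cn^{2\varepsilon}\sqrt\beta\big)|\psi|_*+Cn^{1/4+2\varepsilon}.$$

Let $\zeta=\min\{1,(n^\varepsilon\mu-1)_+\}$. The field $\psi''=\zeta\psi'+(1-\zeta)b$ is also admissible, and
$$|\psi''|_*\le\mathbf 1\{\mu>n^{-\varepsilon}\}\,|\psi'|_*+\mathbf 1\{\mu<2n^{-\varepsilon}\}\big(|b|_*+|\nabla\zeta|\,|\psi'-b|\big).$$
We have $|\nabla\zeta|\le Cn^\varepsilon\mathbf 1\{\mu>n^{-\varepsilon}\}$ almost everywhere, so the last parenthesis has $L^4$ norm at most $Cn^6$. Lemma 7 gives $\mathbb P(\mu<2n^{-\varepsilon})\le Cn^{-24}$. The second term therefore has bounded $L^2$ norm. By Lemma 6,
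$$\sqrt{I_\Lambda}\le\big(1+Cn^{2\varepsilon-\alpha/24}\big)\sqrt{I_1+I_2+C}+Cn^{1/4+2\varepsilon}.$$
Squaring and using $I_k\le Cn^{1+\varepsilon}$ proves (13).

*4) The cross term:* Delete from $\Lambda_1$ the $\lceil\sqrt n\rceil$ sites nearest the cut, or all its sites if there are fewer. Let $S_1^-$ and $I_1^-$ refer to what remains. By (13) and Lemma 3,
$$\|S_1-S_1^-\|_2^2=I_1-I_1^-\le Cn^{1-c_1}.$$
Applying Lemma 4 to $S_1^-$ and $S_2$,
$$|\mathbb ES_1S_2|\le Cn^{1-c_1/2+\varepsilon}+Cn^{1+2\varepsilon-\alpha/2}\le Cn^{1-c_1/4}.$$
Finally,
$$0\le\|S_\Lambda-S_1-S_2\|_2^2=I_\Lambda-I_1-I_2+2\,\mathbb ES_1S_2 .$$
Together with (13), this proves both bounds with $c=c_1/4$. $\square$

### D. Maximum Likelihood Estimation

When $h_i=1$, the zero field is not admissible. Lemma 6 then shows that the log-likelihood is strictly concave. Let $\theta_n$ be its maximizer over a compact interval $\Theta$.

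**Theorem 8:** Assume H and $\lambda_n\to\lambda$. Uniformly for $\theta$ in compact subsets of the interior of $\Theta$,
$$\sqrt{nK_n(\theta)}\,(\theta_n-\theta)\xrightarrow{D}\mathcal N(0,1),\qquad nK_n(\theta)\,\mathbb E_\theta(\theta_n-\theta)^2\to1 .$$
In particular, $\theta_n$ attains the bound of Theorem 1 at every interior point.

*Proof:* Let the true parameter vary arbitrarily with $n$ in such a compact set, as Proposition 2 permits. Pass to a subsequence with $K_n\to K$. By (3), $K>0$.

We use the convexity lemma [18]: if concave random functions equal $u\Delta_n-Ku^2/2+o_P(1)$ for each $u$, with $\Delta_n$ tight, then their maximizers equal $\Delta_n/K+o_P(1)$. With Proposition 2, this proves the first limit.

Let $\theta'=\theta\pm x/\sqrt n\in\Theta$. If $\theta_n$ lies beyond $\theta'$, concavity gives $P_{\theta'}(M^n)\ge P_\theta(M^n)$. This event has $P_\theta$-probability at most $\sum\min(P_\theta,P_{\theta'})$, which is at most the sum of the two error probabilities of any test.

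For large $n$, the means of $Q$ under $\theta$ and $\theta'$ differ by at least $c'x\sqrt n$, where $c'>0$ depends on $\Theta$, $\sigma$ and $\lambda$. The midpoint test and (2) give
$$\mathbb P_\theta\big(\sqrt n|\theta_n-\theta|>x\big)\le4e^{-c''x^2}.$$
Thus $n(\theta_n-\theta)^2$ is uniformly integrable, which proves the second limit. $\square$

The freedom to choose $h$ also covers probit regression with serially dependent errors.

**Corollary 9:** Assume H, and let $X_i=x_i^{\mathsf T}\vartheta+Z_i$ with $\vartheta$ of fixed dimension. Suppose that the known regressors $x_i$ and the thresholds are uniformly bounded, and that $\liminf\lambda_{\min}(n^{-1}\sum_ix_ix_i^{\mathsf T})>0$. Then the bits form a LAN family. The ML estimator exists with probability tending to one and satisfies $I_n(\vartheta)^{1/2}(\vartheta_n-\vartheta)\xrightarrow{D}\mathcal N(0,\mathrm{Id})$.

*Proof:* For a direction $v$, take $h_i$ proportional to $x_i^{\mathsf T}v$. The statistic $\sum_ih_i\mathbf 1\{X_i>t_i\}$ has variance at most $p|h|^2/4$ by (1). Its mean has derivative at least a constant times $|h|^2$. By the Cramér–Rao inequality and Proposition 2, the eigenvalues of $I_n/n$ eventually lie in a compact subset of $(0,\infty)$. Along subsequences where $I_n/n$ converges, apply Proposition 2 in every direction, the Cramér–Wold device and the vector form of [18]. $\square$

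### E. The Limiting Precision

For white noise, $K_n(\theta)$ converges to the integral $K(\theta)$ of [1]. Theorems 1 and 8 then recover the results there. In colored noise the order of the thresholds also matters. Let $\mathcal I_L(\tau)$ denote the information of $L$ consecutive bits when $h=\mathbf 1$.

**Theorem 10:** Assume H. Suppose that, for every $L$, the empirical distribution of $(t_i,\dots,t_{i+L-1})$ converges weakly to a probability measure $\lambda^{(L)}$. Then $K_n(\theta)\to K(\theta)\in(0,\infty)$, and for all $L$ and $\theta$,
$$\Big|K(\theta)-\frac1L\int\mathcal I_L(t-\theta\mathbf 1)\,\lambda^{(L)}(dt)\Big|\le CL^{-c}.$$
The constants depend only on $f$. Moreover, $1/K(\theta)\ge f(0)$.

*Proof:* Average (4) over the $L$ translates of a partition into blocks of length $L$. This gives
$$\Big|I_n-\frac1L\sum_{i=1}^{n-L+1}I_{[i,i+L-1]}\Big|\le CnL^{-c}+CL .$$
The function $\mathcal I_L$ is bounded and continuous. So the upper and lower limits of $K_n$ both lie within $CL^{-c}$ of the displayed average, for every $L$. They therefore coincide, and they are positive by (3).

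For the last assertion, assume $f(0)>0$ and let $y=\mathbf 1-\Sigma\mathbf 1/f(0)$. Then
$$|y|^2\le C\int_{-\pi}^{\pi}|\omega|^{2\alpha}\min\{n^2,\omega^{-2}\}\,d\omega\le Cn^{1-\alpha/2}.$$
By Lemma 7 with $q$ large, the admissible field $a\mathbf 1/f(0)+\mathcal Ey$ has energy $n/f(0)+o(n)$. Apply Lemma 6. $\square$

The hypothesis holds for constant and periodic thresholds. It also holds for almost every realization of a stationary ergodic dither that is independent of the noise and known to the estimator.

**Example 1:** Let $Z_i=V_i-V_{i-1}$, with $V$ standard white noise. The best unbiased estimator from $X^n$ has variance $12/(n(n+1)(n+2))$. From the bits, the optimal risk has exact order $1/n$, and no choice of thresholds makes $K_n$ unbounded.

**Example 2:** The estimator of [1], which treats the bits as independent, can be worse than $\theta_n$ by an arbitrarily large factor. Take independent standard white noises $V,V'$, and set
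$$Z_i=V_i+(-1)^i\xi_i,\qquad\xi_i=L^{-1/2}\sum_{j=0}^{L-1}V'_{i-j}.$$
Let all thresholds equal $1$, and consider $\theta=0$.

That estimator is a fixed smooth function of $Q/n$. The second Hermite coefficient of $x\mapsto\Phi(x-1)$ is nonzero, so
$$\operatorname{Var}Q\ge\operatorname{Var}\mathbb E[Q\mid\xi]\ge c'\sum_{i,j}(1-|i-j|/L)_+^2 .$$
Its asymptotic variance is therefore at least a constant times $L$.

On the other hand, alternate blocks of length $L$ are independent, so $K\ge\mathcal I_L/(2L)$. We show that $\mathcal I_L\to\infty$, which gives $1/K=o(L)$.

For fixed $j$, the information in $2j$ bits converges as $L\to\infty$ to its value in the model where $\xi_i\equiv\xi\sim\mathcal N(0,1)$. In that model, let $x$ and $y$ be the fractions of exceedances at even and odd sites. As $j\to\infty$, they tend to $\Phi(\theta-1\pm\xi)$. Consider the statistic
$$\chi_1(x,y)\big(\Phi^{-1}(x)+\Phi^{-1}(y)+2\big),$$
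where $\chi_1\ge0$ is smooth, compactly supported in $(0,1)^2$, and positive somewhere on the limit curve for $\theta=0$. At $\theta=0$ its variance tends to zero. The derivative of its mean tends to $2\,\mathbb E\chi_1>0$, by the $C^1$ convergence of Bernstein polynomials. By the Cramér–Rao inequality, the information diverges.

## III. ESTIMATION UNDER LONG MEMORY

A pole of $f$ at the origin changes the rate. Here the argument is shorter, because each centered bit is dominated by its linear part. This is Taqqu's reduction principle [19], which Beran [20] applied to location estimators.

**Theorem 11:** Let $f(\omega)=|1-e^{\mathrm i\omega}|^{-2d}g(\omega)$, with $0<d<1/2$ and $g$ continuous and positive. Assume $\lambda_n\to\lambda$, and let $v_n=(\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1)^{-1}$ be the optimal unquantized variance. Then $v_nI_n(\theta)\to1$, and the law of $M^n$ is LAN at rate $\sqrt{v_n}$. For $\theta$ in the interior of $\Theta$,
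$$(\theta_n-\theta)/\sqrt{v_n}\xrightarrow{D}\mathcal N(0,1).$$

*Proof:* Let $\Delta_n=\sqrt{v_n}\,\mathbf 1^{\mathsf T}\Sigma^{-1}Z$, which is standard normal. Adenstedt [21] shows that $v_n\asymp n^{2d-1}$. He also gives weights with
$$\sum_iw_i=1,\qquad w^{\mathsf T}\Sigma w\sim v_n,\qquad0\le w_i\le Cn^{2d-1}\big(i(n+1-i)\big)^{-d}.$$
It follows that $w^{\mathsf T}Z/\sqrt{v_n}-\Delta_n\to0$ in $L^2$.

Put $\tau_i=t_i-\theta$, and discard the indices with $|\tau_i|>A$. Since $2d<1$ and $\lambda_n$ is tight, their squared weights sum to at most $(\epsilon_A+o(1))/n$, where $\epsilon_A\to0$ as $A\to\infty$. Splitting the spectrum at $|\omega|=1/n$ gives $\|\Sigma\|\le Cn^{2d}$. So the discarded part of $w^{\mathsf T}Z$ has variance at most $C(\epsilon_A+o(1))v_n$.

For the other indices, write
$$\frac{\mathbf 1\{Z_i>\tau_i\}-\mathbb P(Z_i>\tau_i)}{\phi_\sigma(\tau_i)}=Z_i+R_i .$$
The remainder $R_i$ has Hermite rank at least two, so $|\operatorname{Cov}(R_i,R_j)|\le C_A\rho_{i-j}^2$. Since $f\in L^r$ for $r<1/(2d)$, the Hausdorff–Young and Hölder inequalities give, for small $\varepsilon$,
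$$\sum_{|k|<n}\rho_k^2\le C_\varepsilon n^{(4d-1)_++\varepsilon}=o(n^{2d}).$$
As $|w|^2\le C/n$, we obtain $\operatorname{Var}\sum_iw_iR_i=o(v_n)$.

Letting $A\to\infty$ shows that $\Delta_n$ is approximated in $L^2$ by functions of the bits. Hence the normalized score $\widehat\Delta_n=\mathbb E[\Delta_n\mid M^n]$ satisfies $\widehat\Delta_n-\Delta_n\to0$ in $L^2$, and $v_nI_n\to1$.

Both $e^{u\Delta_n}$ and $e^{u\widehat\Delta_n}$ are bounded in $L^2$. Therefore
$$\frac{P_{\theta+u\sqrt{v_n}}(M^n)}{P_\theta(M^n)}=\mathbb E\big[e^{u\Delta_n-u^2/2}\mid M^n\big]=e^{u\widehat\Delta_n-u^2/2}+o_{L^1}(1).$$
This is LAN. The log-likelihood is concave by Lemma 6, so the convexity lemma gives the limit of $\theta_n$. $\square$

Together, Sections II and III cover fractional Gaussian noise of every Hurst index. They do not cover spectra with jumps, such as ideal low-pass noise, or detection regions other than half-lines. In colored noise, Theorem 10 determines $K(\theta)$ as a limit rather than in closed form.

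## REFERENCES

[1] "Mean estimation from single-bit measurements," manuscript.

[2] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] R. Kumar and S. Vatedka, "One-bit distributed mean estimation with unknown variance," arXiv:2501.18502.

[4] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

[5] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

[6] D. J. Poirier and P. A. Ruud, "Probit with dependent observations," *Rev. Econ. Stud.*, vol. 55, 1988.

[7] O. Dabeer and E. Masry, "Multivariate signal parameter estimation under dependent noise from 1-bit dithered quantized data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] P. J. Bickel and Y. Ritov, "Inference in hidden Markov models I: Local asymptotic normality in the stationary case," *Bernoulli*, vol. 2, 1996.

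[9] J. L. Jensen and N. V. Petersen, "Asymptotic normality of the maximum likelihood estimator in state space models," *Ann. Statist.*, vol. 27, 1999.

[10] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case," *J. Stat. Phys.*, vol. 74, 1994.

[11] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Math. J.*, vol. 119, 2003.

[12] S. Armstrong and W. Wu, "$C^2$ regularity of the surface tension for the $\nabla\phi$ interface model," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[13] E. Gobet, "Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach," *Bernoulli*, vol. 7, 2001.

[14] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

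[16] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," 1993, arXiv:1107.3806.

[19] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrsch. Verw. Gebiete*, vol. 31, 1975.

[20] J. Beran, "M estimators of location for Gaussian and related processes with slowly decaying serial correlations," *J. Amer. Statist. Assoc.*, vol. 86, 1991.

[21] R. K. Adenstedt, "On large-sample estimation for the mean of a stationary random sequence," *Ann. Statist.*, vol. 2, 1974.
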